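# Complex Gaussian Rounding: A Short Proof of the Angular Probability Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Huang based their analysis of complex semidefinite relaxations on a closed formula for the probability that two centered, jointly circular complex normal variables fall in prescribed sectors. We give a short proof of this formula for all sectors and all correlations, including the singular ones. After differentiation in the correlation, the probability splits into one term for each pair of boundary rays, and each term is, up to a constant, an angle times its own derivative. The only integral evaluated is the Gaussian mass of a planar sector. The same identity yields their exact reformulation of Hermitian quadratic maximization over the $m$-th roots of unity, for every $m\ge2$. For positive semidefinite objectives and unit-modulus variables, we also recover their ratio $\pi/4$ by a variant of Rietz's method.

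**Keywords:** complex normal distribution, angular probabilities, randomized rounding, semidefinite relaxation.

**MSC subject classification:** 90C20, 90C22, 60E05.

## 1 Introduction

The max-cut algorithm of Goemans and Williamson [4] can be analyzed exactly because a bivariate normal quadrant probability is the angle of a planar sector divided by $2\pi$, a fact due to Sheppard [12]. Their max-3-cut algorithm [5] rounds complex normal variables according to their arguments, and the corresponding probability is a four-dimensional integral. Zhang and Huang [14] proved two theorems about this rounding. Their Theorem 2.5 expresses the probability, for any two sectors, through four squared arccosines. Their Theorem 3.2 uses this expression to rewrite quadratic maximization over roots of unity as a nonlinear semidefinite program. Our purpose is to simplify the proof of these two theorems.

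The earlier derivations reach the squared arccosines by successive integrations. In [14], two changes of variables are followed by four integration formulas. Goemans and Williamson [5, Lemma 8] find the distribution function of the phase difference from a geometric case analysis and a trigonometric integral, and then integrate again; see also Newman [8]. The proof below needs neither the law of the phase difference nor a trigonometric antiderivative. It reduces the complex formula to Sheppard's planar picture, and so explains the squares: a pair of boundary rays determines an angle $\varphi$ and contributes a multiple of $\varphi\,d\varphi$. The proof applies to the rounding map itself, so the root-of-unity calculations of [14] also become unnecessary.

The tools are classical. Differentiation in the correlation is the method of Plackett [9] and Price [10], and is the Gaussian counterpart of Schläfli's formula for spherical volumes. Cheng [3] obtained closed forms for special four-dimensional orthant probabilities. The closest use of the method known to us is by Jedda and Nossek [7], who applied Price's theorem to the covariance of uniformly phase-quantized signals. Our contribution is the short ray-by-ray argument for arbitrary step functions of the phase.

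Zhang and Huang also deduced from their formula the approximation ratio $\pi/4$ for positive semidefinite objectives, found independently by Ben-Tal, Nemirovski and Roos [2]. For that consequence alone a very short proof is already known. It is due to So, Zhang and Ye [13] and uses the method of Rietz [11]; see also [1]. It does not give the exact probabilities or expectations. We include a variant that uses only the distributions of single coordinates. The variant is about as long as the known argument, and our claim of a simpler proof concerns the two exact theorems. We do not revisit the NP-hardness result or the ratio $0.9349$ of [14].

Section 2 proves the probability formula. Subsection 3.1 treats the discrete optimization problem, and Subsection 3.2 the continuous one.

**Notation.** We identify $\mathbf C$ with the Euclidean plane and write $x\cdot y=\operatorname{Re}(\bar xy)$. For Hermitian matrices, $Q\bullet Z=\operatorname{tr}(QZ)$, and $Z\succeq0$ means that $Z$ is positive semidefinite. Throughout, $w=(w_1,\dots,w_n)^{\mathrm T}$ is a complex vector whose $2n$ real coordinates are independent standard normal variables. If $\Omega=VV^{\mathrm H}$, then $\mathcal N_c(0,\Omega)$ is the law of $Vw$. This is the normalization of [14].

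## 2 Angular Probabilities of a Complex Normal Pair

Let

$$
\begin{bmatrix}z_1\\ z_2\end{bmatrix}\sim\mathcal N_c\left(0,\begin{bmatrix}1&\lambda\\ \bar\lambda&1\end{bmatrix}\right),\qquad \lambda=\gamma e^{i\alpha},\quad 0\le\gamma\le1. \tag{1}
$$

Call $f:\mathbf C\to\mathbf C$ an *angular step function* if finitely many rays from the origin cut the plane into open sectors on each of which $f$ is constant. For $|u|=1$, let $\Delta f(u)$ be the jump of $f$ when the ray through $u$ is crossed counterclockwise. Only finitely many jumps are nonzero, and they sum to zero. We shall show that any two such functions satisfy

$$
\mathsf E[f(z_1)g(z_2)]=\mathsf E[f(z_1)]\,\mathsf E[g(z_2)]+\frac1{8\pi^2}\sum_{u,v}\Delta f(u)\,\Delta g(v)\,\arccos^2\bigl(-\operatorname{Re}(\lambda\bar uv)\bigr). \tag{2}
$$

Rotating both $z_2$ and the sectors of $g$ through the angle $\alpha$, we may assume that $\lambda=\gamma$. We may then take

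$$
z_1=w_1,\qquad z_2=\gamma w_1+\sqrt{1-\gamma^2}\,w_2 .
$$

At $\gamma=0$, identity (2) holds because the variables are independent and the jumps sum to zero. Both sides are continuous in $\gamma\in[0,1]$. For the left side this follows from bounded convergence, since for each $\gamma$ the point $z_2$ almost surely avoids the rays of $g$. It therefore suffices to compare derivatives for $0<\gamma<1$.

In this range the pair has density

$$
p(x,y)=\frac1{4\pi^2(1-\gamma^2)}\exp\left(-\frac{|x|^2+|y|^2-2\gamma\,x\cdot y}{2(1-\gamma^2)}\right).
$$

We need its integral over a product of two rays.

**Lemma 2.1** *Let $|u|=|v|=1$, $0<\gamma<1$ and $\varphi=\arccos(-\gamma\,u\cdot v)$. Then*

$$
(u\cdot v)\int_0^\infty\!\!\int_0^\infty p(ru,sv)\,dr\,ds=\frac{\varphi}{4\pi^2}\,\frac{d\varphi}{d\gamma}.
$$

*Proof.* Put $q=(r+se^{i\varphi})/\sqrt{1-\gamma^2}$, so that the exponent in $p(ru,sv)$ is $-|q|^2/2$. The linear map $(r,s)\mapsto q$ has determinant $\sin\varphi/(1-\gamma^2)$ and takes the quadrant onto a sector of angle $\varphi$. The integral of $e^{-|q|^2/2}$ over that sector is $\varphi$. Hence the double integral equals $\varphi/(4\pi^2\sin\varphi)$. Finally, $d\varphi/d\gamma=(u\cdot v)/\sin\varphi$. □

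The density satisfies Plackett's identity

$$
\partial_\gamma p=\nabla_x\cdot\nabla_y\,p. \tag{3}
$$

Indeed, the Fourier transform of $p$ is $\exp(-\frac12|\zeta|^2-\frac12|\eta|^2-\gamma\,\zeta\cdot\eta)$, and both operations in (3) multiply it by $-\zeta\cdot\eta$.

The ray through $u$ has counterclockwise unit normal $iu$. For a smooth, rapidly decreasing vector field $W$, the divergence theorem on the sectors of $f$ therefore gives

$$
\int_{\mathbf C} f\,\operatorname{div}W=-\sum_u\Delta f(u)\int_0^\infty (iu)\cdot W(ru)\,dr. \tag{4}
$$

Since $p$ and its derivatives have Gaussian decay, locally uniformly in $\gamma$, we may differentiate under the integral sign and interchange integrals. Use (3), apply (4) in $x$ with $W=\nabla_yp$, and then apply it in $y$, to $g$, with $W=p(ru,y)\,iu$. As $(iu)\cdot(iv)=u\cdot v$, we obtain

$$
\begin{aligned}
\frac d{d\gamma}\mathsf E[f(z_1)g(z_2)]
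&=\iint f(x)g(y)\,\nabla_x\cdot\nabla_y\,p\;dx\,dy\\
&=\sum_{u,v}\Delta f(u)\,\Delta g(v)\,(u\cdot v)\int_0^\infty\!\!\int_0^\infty p(ru,sv)\,dr\,ds\\
&=\frac1{8\pi^2}\sum_{u,v}\Delta f(u)\,\Delta g(v)\,\frac d{d\gamma}\arccos^2(-\gamma\,u\cdot v),
\end{aligned}
$$

where the last step is Lemma 2.1. The marginal laws do not depend on $\gamma$, so this is also the derivative of the right side of (2). This completes the proof of the following theorem.

**Theorem 2.2** *Identity (2) holds for every pair (1) and all angular step functions $f$ and $g$.*

The indicator of a sector jumps by $+1$ at its initial ray and by $-1$ at its final ray. Its mean is its angle divided by $2\pi$. Taking $f$ and $g$ to be such indicators gives Theorem 2.5 of [14].

**Theorem 2.3 (Zhang and Huang)** *For the pair (1), put $A(\theta)=\arccos^2(-\gamma\cos(\theta-\alpha))$. If $0\le a_k<b_k\le2\pi$ for $k=1,2$, then*

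$$
\begin{aligned}
&\operatorname{Prob}\{a_1\le\operatorname{Arg}z_1\le b_1,\ a_2\le\operatorname{Arg}z_2\le b_2\}\\
&\quad=\frac{(b_1-a_1)(b_2-a_2)}{4\pi^2}
+\frac{A(a_1-a_2)+A(b_1-b_2)-A(a_1-b_2)-A(b_1-a_2)}{8\pi^2}.
\end{aligned}
$$

*Remark.* The August 2004 version of [14] has $\theta+\alpha$ in place of $\theta-\alpha$, because the off-diagonal entries of the inverse covariance matrix are interchanged there. The two statements correspond under $\lambda\mapsto\bar\lambda$. To check the sign, take $\lambda=i$, so that $z_1=iz_2$. The intervals $[\pi/2,\pi]$ and $[0,\pi/2]$ then have joint probability $1/4$, and Theorem 2.3 gives $1/16+3/16$. With this sign, the final conjugation in the rounding rule of [14] is omitted.

## 3 Quadratic Programs and Their Semidefinite Reformulations

Let $Q$ be an $n\times n$ Hermitian matrix, and let

$$
\mathcal E=\{Z\in\mathbf C^{n\times n}:\ Z\succeq0,\ Z_{kk}=1\text{ for }k=1,\dots,n\}.
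$$

### 3.1 The Discrete Problem

Fix $m\ge2$ and $\omega=e^{2\pi i/m}$. For $|\lambda|\le1$, define as in [14]

$$
F_m(\lambda)=\frac{m(2-\omega-\bar\omega)}{8\pi^2}\sum_{j=0}^{m-1}\omega^j\arccos^2\bigl(-\operatorname{Re}(\omega^{-j}\lambda)\bigr),
$$

and apply $F_m$ to matrices entrywise. The two problems to be compared are

$$
\text{(P)}\quad\max\bigl\{z^{\mathrm H}Qz:\ z_1^m=\dots=z_n^m=1\bigr\},
\qquad
\text{(SP)}\quad\max\bigl\{Q\bullet F_m(Z):\ Z\in\mathcal E\bigr\}.
$$

Let $\sigma(x)=\omega^j$ when $2\pi j/m\le\operatorname{Arg}x<2\pi(j+1)/m$.

**Theorem 3.1 (Zhang and Huang)** *Let $Z\in\mathcal E$, $\xi\sim\mathcal N_c(0,Z)$ and $z_k=\sigma(\xi_k)$. Then $\mathsf E[zz^{\mathrm H}]=F_m(Z)$. For every Hermitian $Q$, problems* (P) *and* (SP) *have the same optimal value.*

*Proof.* Each $z_k$ has mean zero, and $\sigma$ jumps by $(1-\bar\omega)u$ at each $m$-th root of unity $u$. Theorem 2.2 with $f=\sigma$ and $g=\bar\sigma$ gives

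$$
\mathsf E[z_k\bar z_l]=\frac{|1-\omega|^2}{8\pi^2}\sum_{u^m=v^m=1}u\bar v\,\arccos^2\bigl(-\operatorname{Re}(Z_{kl}\bar uv)\bigr)=F_m(Z_{kl}),
$$

because $u\bar v$ takes each value $\omega^j$ exactly $m$ times. Thus $Q\bullet F_m(Z)=\mathsf E[z^{\mathrm H}Qz]$ is an average of objective values of (P), and cannot exceed their maximum.

Conversely, let $y$ be optimal for (P), and take $Z=yy^{\mathrm H}$ and $\xi=w_1y$. Then $z=\sigma(w_1)y$ almost surely, so $Q\bullet F_m(Z)=y^{\mathrm H}Qy$. □

### 3.2 The Continuous Problem

Now consider

$$
\text{(CP)}\quad\max\bigl\{z^{\mathrm H}Qz:\ |z_1|=\dots=|z_n|=1\bigr\}.
$$

Given $Z\in\mathcal E$, draw $\xi\sim\mathcal N_c(0,Z)$ and put $z_k=\xi_k/|\xi_k|$. As $m\to\infty$, we have $\sigma(\xi_k)\to z_k$ almost surely and $m|1-\omega|\to2\pi$. By bounded convergence and convergence of Riemann sums, Theorem 3.1 yields

$$
\mathsf E[zz^{\mathrm H}]=F(Z),\qquad 
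F(\lambda)=\frac1{4\pi}\int_0^{2\pi}e^{i\theta}\arccos^2\bigl(-\operatorname{Re}(e^{-i\theta}\lambda)\bigr)\,d\theta .
$$

This is the form given in [14] of an identity of Haagerup [6, Lemma 3.2]. The averaging argument of Theorem 3.1 shows in the same way that the optimal value of (CP) is $\max_{Z\in\mathcal E}Q\bullet F(Z)$.

The approximation ratio can be proved without $F$.

**Theorem 3.2 ([2, 14])** *Suppose that $Q\succeq0$ and that $Z$ maximizes $Q\bullet Z$ over $\mathcal E$. Then the rounded vector satisfies*

$$
\mathsf E[z^{\mathrm H}Qz]\ \ge\ \frac\pi4\,Q\bullet Z\ \ge\ \frac\pi4\max_{|y_1|=\dots=|y_n|=1}y^{\mathrm H}Qy .
$$

*Proof.* Write $Z=VV^{\mathrm H}$, where $V$ has unit rows $V_1,\dots,V_n$. As a function of the unit row $V_k$ alone, $Q\bullet Z$ is a constant plus $2\operatorname{Re}(B_kV_k^{\mathrm H})$, where $B_k=\sum_{l\ne k}Q_{kl}V_l$. Optimality forces $B_k=\|B_k\|V_k$. This is the usual stationarity condition $QV=DV$, with $D$ real and diagonal, and it implies $\operatorname{tr}D=Q\bullet Z$.

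For $\xi=Vw$ we therefore have $Q\xi=D\xi$. Hence, for real $c$,

$$
0\le(z-c\xi)^{\mathrm H}Q(z-c\xi)=z^{\mathrm H}Qz-\sum_kD_{kk}\bigl(2c|\xi_k|-c^2|\xi_k|^2\bigr).
$$

Here $\mathsf E|\xi_k|=\sqrt{\pi/2}$ and $\mathsf E|\xi_k|^2=2$. Taking $c=\sqrt{\pi/8}$ and then expectations proves the first inequality. The second holds because $yy^{\mathrm H}\in\mathcal E$. □

Expanding this square is the idea of [11, 13]. In that approach the mixed term is found from the joint law of two coordinates, rather than from stationarity. Since $\mathsf E[\xi_l\mid\xi_k]=Z_{lk}\xi_k$, one has $\mathsf E[\xi z^{\mathrm H}]=\sqrt{\pi/2}\,Z$. With the same $c$, it follows that

$$
F(Z)-\frac\pi4Z=\mathsf E\bigl[(z-c\xi)(z-c\xi)^{\mathrm H}\bigr]\succeq0
$$

for every $Z\in\mathcal E$, optimal or not. This is the matrix inequality that [14] obtains from the power series of $F$.
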